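\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Actor-Accelerated Policy Dual Averaging Without Convexity:\\ Adaptive Last-Iterate Rates and Sharp Error Floors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-accelerated policy dual averaging (AA-PDA) trains an actor to minimize, state by state, a weighted sum of past advantage estimates. Its known global guarantee requires these estimates to be convex in the action, concerns an average over iterates, and diverges if the actor keeps a fixed training error. We prove that the \emph{last} iterate of the same algorithm converges globally with \emph{no convexity assumption}. The state space is arbitrary, the action set is compact and $d$-dimensional, and the critics are Lipschitz with bounded bias. Up to approximation errors, the gap after $K$ iterations is $\tilde O(\sqrt{d/K})$ at every state. With no change of schedule, it improves to $\tilde O((d/K)^{\kappa/(2\kappa-2)})$ when the optimal advantage grows with exponent $\kappa\ge2$. For a fixed discount factor, these rates are minimax optimal up to logarithms. We also show that actor errors accumulate only when a new actor does worse than its predecessor on the new objective. Finally, we determine the worst-case limiting error, including its dependence on the discount factor, up to absolute constants.
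\end{abstract}

\section{Introduction}
Policy dual averaging (PDA)~\cite{JL22} is a relative of policy mirror descent~\cite{Lan23} designed for reinforcement learning in general spaces. Its policy minimizes a regularized sum of past advantage functions at each state. Gao, Ju, Lan and Tong~\cite{GJLT} made the method practical by training an actor to approximate this minimizer. Their main theorem bounds the global optimality gap of the resulting algorithm, AA-PDA, in terms of the critic and actor errors.

That theorem leaves three issues open. First, every critic must be convex in the action, which neural critics generally are not. For weakly convex critics, \cite{JL22,GJLT} obtain only stationarity-type guarantees. Second, the bound concerns a weighted average over iterates, although the last iterate is the one deployed. Third, actor errors are summed over iterations. If the actor has a fixed error on the normalized objective on which it is trained, the bound grows linearly with the number of iterations.

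The existing proof bounds the regret at each state. This route is closed for general non-convex losses, against which a deterministic learner can have linear regret. We use instead the fact that a learner who follows the leader has nearly \emph{nonnegative} regret on every window of iterations. In a Markov decision process (MDP), this makes the current policy nearly as good as the average policy in any window that precedes it. Our contributions are as follows. \textbf{1) Global Last-Iterate Convergence:} Theorem~\ref{thm:main} bounds all moments of the last iterate's gap at every state. It uses no curvature of the critics, no complexity measure of the state space, and no coverage coefficient. \textbf{2) Adaptive Rates:} One fixed schedule attains every rate between $K^{-1/2}$ and $K^{-1}$ that the growth of the optimal advantage permits (Corollary~\ref{cor:rates} and Theorem~\ref{thm:minimax}). \textbf{3) Sharp Error Analysis:} We split the actor error into an optimality gap and an \emph{ascent}. Only the ascent accumulates, so the optimality gap at iteration $k$ may be $k$ times larger than the bound of~\cite{GJLT} tolerates. Theorems~\ref{thm:floor} and~\ref{thm:tight} give matching bounds on the limiting error. Section~\ref{sec:limits} lists what these improvements cost.

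\section{Related Work}
\textbf{Policy Dual Averaging.} The closest results are those of~\cite{JL22,GJLT}. Bounds that hold at every state are called distribution-free in~\cite{JL24}. More recently, Peng, Gordon and Brantley~\cite{PGB} analyzed a replay-based variant with finitely many actions. Under coverage and stability assumptions, their averaged gap approaches an error floor at rate $K^{-1/3}$. Non-convexity can also be handled by running a randomized no-regret learner~\cite{SN} at each state, as in~\cite{EKM}. That changes the algorithm, uses randomized policies, and again bounds an average.

\textbf{Approximate Dynamic Programming.} Approximate policy iteration needs no convexity, but its classical bound requires every evaluation to be accurate uniformly over states~\cite{BT}. Its amplification of errors by $(1-\gamma)^{-2}$ is tight~\cite{BT,SL}. Averaging of errors across iterations is established in~\cite{AGK,Vie} for one-step backups in finite MDPs with exact policy updates. Without a regularizer or actor error, tabular PDA is a form of optimistic policy iteration, whose asymptotic convergence goes back to Tsitsiklis~\cite{Tsi}; see also~\cite{WS,OV}. Our use of a one-sided bound on the Bellman residual of an averaged value function follows his argument.

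\textbf{Online Learning and Fast Rates.} We combine the be-the-leader argument~\cite{KV} with the known lower bound on the regret of regularized leaders~\cite{GM,GMM}. Comparing a last iterate with suffix averages is familiar from~\cite{SZ}. We localize the noise with a quadratic offset, as in~\cite{LRS}. The exponents $\kappa/(2\kappa-2)$ are known from stochastic convex optimization~\cite{RS}. The steps specific to this paper are a window inequality for inexact actors, an average over geometric windows that makes it telescope, and a moment bound that avoids any union bound over states.

\section{Preliminaries}
Consider an MDP $(\mathbb S,\A,\mathbb P,c,\gamma)$ with a Borel state space and a bounded measurable cost. Put $H=1/(1-\gamma)$. The action set $\A\subset\mathbb R^d$ is compact, with diameter $R>0$ in a norm $\|\cdot\|$. A policy is a measurable map $\pi:\mathbb S\to\A$, and $V^\pi$ is its expected discounted cost. Define
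\[
Q^\pi(s,a)=c(s,a)+\gamma\int V^\pi(s')\,\mathbb P(ds'\mid s,a),\qquad \psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),
\]
so that $\psi^\pi(s,\pi(s))=0$. As in~\cite{GJLT}, we assume that some policy $\pi^*$ is optimal at all states. Then $\psi^{\pi^*}\ge0$.

Let $P^\pi$ be the transition operator of $\pi$, and let $\Res^\pi=\sum_{i\ge0}(\gamma P^\pi)^i$. This operator is monotone and maps the constant $1$ to $H$. Since $V^\pi=\Res^\pi c(\cdot,\pi(\cdot))$, every bounded measurable $U$ satisfies
\begin{equation}\label{eq:pdl}
V^\pi-U=\Res^\pi\big[c(\cdot,\pi(\cdot))+\gamma P^\pi U-U\big].
\end{equation}
For $U=V^{\pi'}$ the bracket is $\psi^{\pi'}(\cdot,\pi(\cdot))$, and \eqref{eq:pdl} is the performance difference lemma~\cite{KL}.

\subsection{Actor-Accelerated Policy Dual Averaging}
\begin{algorithm}[H]
\caption{AA-PDA~\cite{GJLT}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} weights $\beta_k$, step sizes $\lambda_k$, prox-function $D$, and a policy $\hat\pi_0=\pi_0$.
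\FOR{$k=0,1,\dots$}
\STATE Obtain a critic $\tilde\psi_k\approx\psi^{\hat\pi_k}$.
\STATE Form $\tilde\Psi_k(s,a)=\sum_{t=0}^k\beta_t\tilde\psi_t(s,a)+\lambda_kD(\pi_0(s),a)$.
\STATE Fit an actor with $\hat\pi_{k+1}(s)\approx\arg\min_{a\in\A}\tilde\Psi_k(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $\lambda_{-1}=0$ and, for some $\lambda\ge0$,
\begin{equation}\label{eq:schedule}
\beta_t=t+1,\qquad 0\le\lambda_t-\lambda_{t-1}\le\tfrac32\lambda\sqrt{t+1}.
\end{equation}
This covers both schedules in Theorem~1 of~\cite{GJLT}: the constant one, and $\lambda_t=\lambda(t+1)^{3/2}$, which their implementation uses. Write
\[
B_k=\sum_{t<k}\beta_t=\frac{k(k+1)}2,\qquad e_k=V^{\hat\pi_k}-V^{\pi^*}\ge0 .
\]
For comparison, suppose that $\A$ and the critics are convex, the bias is $\varsigma$, and every subproblem is solved to accuracy $\epsilon$. With $\lambda_t=\lambda(t+1)^{3/2}$ and $\lambda>0$, their theorem gives
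\begin{equation}\label{eq:old}
\frac1{B_K}\sum_{t<K}\beta_t\,\E e_t(s)=O\Big(H\big[K^{-1/2}+\varsigma+\epsilon K^{-1}+\sqrt\epsilon\,K^{-3/4}\big]\Big).
\end{equation}
For strongly convex critics, with $\lambda_t$ set to their modulus, the rate becomes $K^{-1}$.

\section{Convergence and Error Analysis}
Let $(\F_t)$ be a filtration such that $\hat\pi_t$ is $\F_{t-1}$-measurable and $\tilde\psi_t$ is $\F_t$-measurable, jointly with their arguments. The policy $\pi_0$ is not random. The critic error is $\delta_t=\tilde\psi_t-\psi^{\hat\pi_t}$.

\begin{assumption}[Regularity]\label{as:critic}
The following hold for all $t$, $s$, $a$ and $\pi$.
\begin{enumerate}
\item \textbf{Lipschitz continuity:} The functions $\psi^\pi(s,\cdot)$, $\tilde\psi_t(s,\cdot)$ and $D(\pi_0(s),\cdot)$ are Lipschitz with constants $M_Q$, $M_{\tilde Q}$ and $M_D$. We set $L=M_Q+M_{\tilde Q}+\lambda M_D>0$.
\item \textbf{Bounded bias:} $|\E[\delta_t(s,a)\mid\F_{t-1}]|\le\varsigma$ almost surely.
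\end{enumerate}
\end{assumption}

\begin{assumption}[Optimality Gap and Ascent]\label{as:actor}
There are numbers $\epsilon_k,\tau_k\ge0$ such that, for all $k\ge1$ and $s$,
\begin{align}
\tilde\Psi_{k-1}(s,\hat\pi_k(s))&\le\min_{a\in\A}\tilde\Psi_{k-1}(s,a)+\epsilon_k,\label{eq:gap}\\
\tilde\Psi_{k-1}(s,\hat\pi_k(s))&\le\tilde\Psi_{k-1}(s,\hat\pi_{k-1}(s))+\tau_k.\label{eq:ascent}
\end{align}
\end{assumption}

\paragraph{Discussion on Assumptions.}
The critics need not be even weakly convex. Their noise need not decay, and it may be correlated across states in any way. The bias is bounded at every action, whereas \cite{GJLT} bounds it in mean at two actions. Appendix~\ref{app:bias} shows that this weaker condition does not suffice without convexity.

Inequality~\eqref{eq:gap} implies~\eqref{eq:ascent} with $\tau_k=\epsilon_k$, so Assumption~\ref{as:actor} contains the actor assumption of~\cite{GJLT}. The ascent $\tau_k$ can be much smaller than $\epsilon_k$. It is zero whenever the new actor is, at each state, at least as good on the new objective as the actor it replaces.

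\subsection{Convergence of the Last Iterate}
The difficulty of an instance enters through
\[
\Gamma(\mu)=\sup_{s,a}\Big\{\frac\mu2\|a-\pi^*(s)\|^2-\psi^{\pi^*}(s,a)\Big\}\in\Big[0,\frac{\mu R^2}2\Big],\qquad\mu>0,
\]
which measures how far the optimal advantage is from quadratic growth. The actor enters through
\[
\bar\tau_K=\max_{1\le k\le K}\frac{\tau_k}{K},\qquad \bar\epsilon_K=\max_{1\le k\le K}\frac{\epsilon_k}{kK}.
\]

\begin{theorem}\label{thm:main}
Let \eqref{eq:schedule} and Assumptions~\ref{as:critic} and~\ref{as:actor} hold. For every $K\ge1$, every $p\ge p_K:=2Hd\log(3K)$ and every $s\in\mathbb S$,
\begin{equation}\label{eq:main}
\begin{aligned}
\big(\E\,e_K(s)^p\big)^{1/p}\le{}&\inf_{\mu>0}\Big\{\Gamma(\mu)+3\cdot10^4\,\frac{H^5L^2p}{\mu K}\Big\}+\frac{384H^4LR}{K}\\
&+24H^2(4\varsigma+\bar\tau_K)+156H^3\bar\epsilon_K .
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
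In the same setting, put $\mathcal E_K=H^4LR/K+H^2(\varsigma+\bar\tau_K)+H^3\bar\epsilon_K$. For an absolute constant $C$,
\begin{equation}\label{eq:slow}
\sup_s\E e_K(s)\le C\bigg[H^3LR\sqrt{\frac{d\log(3K)}K}+\mathcal E_K\bigg].
\end{equation}
Suppose in addition that, for some $\kappa\ge2$ and $\mu_0>0$,
\begin{equation}\label{eq:growth}
\psi^{\pi^*}(s,a)\ge\mu_0\|a-\pi^*(s)\|^\kappa\qquad\text{for all }s,a .
\end{equation}
Then the same iterates satisfy
\begin{equation}\label{eq:fast}
\sup_s\E e_K(s)\le C\bigg[\mu_0\Big(\frac{H^6L^2d\log(3K)}{\mu_0^2K}\Big)^{\frac\kappa{2\kappa-2}}+\mathcal E_K\bigg].
\end{equation}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. By Markov's inequality, $e_K(s)$ is at most $\mathrm e$ times the right side of~\eqref{eq:main} with probability at least $1-\mathrm e^{-p}$.

Up to logarithms, the corollary recovers both rates of~\cite{GJLT} for the last iterate and without convexity. The rate $\tilde O(1/K)$ needs only quadratic growth of the single function $\psi^{\pi^*}$, which may have many local minima in $a$. The algorithm knows neither $\kappa$ nor $\mu_0$.

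The demand on the actor is also lower. To retain the rate $K^{-1/2}$, bound~\eqref{eq:old} needs $\epsilon_k=O(k^{1/2})$. Bound~\eqref{eq:slow} asks this only of $\tau_k$, and allows $\epsilon_k=O(k^{3/2})$. In other words, the normalized objective $\tilde\Psi_{k-1}/B_k$ needs to be minimized globally only to the statistical accuracy $k^{-1/2}$.

\subsection{Convergence when the Errors Do Not Vanish}
A fixed error on the normalized objective means that $\epsilon_k$ is proportional to $B_k$. Then \eqref{eq:old} diverges, while \eqref{eq:main} stays bounded if $\tau_k=O(k)$. To describe the limit more precisely, let
\[
\epsilon_\infty=\limsup_{k\to\infty}\epsilon_k/B_k,\qquad\tau_\infty=\limsup_{k\to\infty}\tau_k/k .
\]

\begin{theorem}\label{thm:floor}
Let \eqref{eq:schedule} and Assumptions~\ref{as:critic} and~\ref{as:actor} hold. For every $K\ge1$,
\begin{equation}\label{eq:convert}
\sup_s\E e_K(s)\le\frac\gamma{B_K}\sup_s\sum_{t<K}\beta_t\E e_t(s)+\frac{\epsilon_K}{B_K}
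+2H\bigg[4\varsigma+\frac1{B_K}\sum_{k=1}^K\tau_k+10LR\sqrt{\frac{p_K}K}\bigg].
\end{equation}
Consequently,
\begin{equation}\label{eq:floor}
\limsup_{K\to\infty}\,\sup_s\E e_K(s)\le H\epsilon_\infty+8H^2\varsigma+2H^2\tau_\infty .
\end{equation}
\end{theorem}

Appendix~\ref{app:floor} gives the proof. Inequality~\eqref{eq:convert} transfers any averaged guarantee to the last iterate. If the hypotheses of~\eqref{eq:old} also hold, the last iterate therefore reaches the smaller floor $O(H\varsigma)$ at rate $\tilde O(K^{-1/2})$.

\subsection{Tightness of the Guarantees}
The first lower bound applies to every method. We read $\kappa=\infty$ as the absence of a growth condition, with $\kappa/(2\kappa-2)=1/2$.

\begin{theorem}\label{thm:minimax}
Let $K\ge d\ge4$ and $\kappa\in[2,\infty]$. There is a finite family of one-state MDPs, each with a rule for generating critics, such that $\A=[-1,1]^d$ with the maximum norm, $M_Q=M_{\tilde Q}=2$, $\varsigma=0$, and \eqref{eq:growth} holds with $\mu_0=4^{-\kappa}$ if $\kappa<\infty$. Any method that learns about the instance only through $K$ critics returns, on some member of the family, a policy with expected gap at least
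\[
\frac H2\Big(\frac d{8K}\Big)^{\frac\kappa{2\kappa-2}} .
\]
\end{theorem}

Thus, for fixed $\gamma$ and $\kappa$ and with $\lambda M_D=O(1)$, the dependence of Corollary~\ref{cor:rates} on $d$ and $K$ is optimal up to the logarithm. The second lower bound shows that each term of~\eqref{eq:floor} has the right order for AA-PDA.

\begin{theorem}\label{thm:tight}
Let $\gamma\ge3/4$, $b>0$, $\lambda\ge0$, $\lambda_t=\lambda(t+1)^{3/2}$ and $D(a',a)=\frac12\|a-a'\|_2^2$. In each case below there are a finite-state MDP with a simplex as its action set, a state $s$, and a noiseless run of Algorithm~\ref{alg} satisfying Assumptions~\ref{as:critic} and~\ref{as:actor}, such that for all $k\ge1$:
\begin{enumerate}
\item[(a)] $\epsilon_\infty\le b$, $\varsigma=\tau_\infty=0$, and $e_k(s)\ge Hb$;
\item[(b)] $\varsigma\le b$, $\epsilon_\infty=\tau_\infty=0$, and $e_k(s)\ge H^2b/8$;
\item[(c)] $\tau_\infty\le b$, $\varsigma=0$, $\epsilon_k=O(k)$ (so $\epsilon_\infty=0$), and $e_k(s)\ge H^2b/192$.
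\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:minimax} and~\ref{app:tight}. By (b), the floor $O(H\varsigma)$ of~\eqref{eq:old} fails without convexity, even for averages. By (c), AA-PDA can fail with exact critics and a normalized actor error of order $1/k$. Some control of the ascent is therefore necessary.

\section{Limitations}\label{sec:limits}
First, our hypotheses are not uniformly weaker than those of~\cite{GJLT}. We drop convexity, but we add compactness, a Lipschitz prox-function and a uniform bias bound. For averaged iterates with convex critics, their bound has no explicit dimension factor and a smaller power of $H$. Second, the logarithm and the powers of $H$ in Theorem~\ref{thm:main} may be improvable, apart from those multiplying $\varsigma$ and $\bar\tau_K$. Third, \eqref{eq:gap} now asks for approximate global minimization of a non-convex function, which can take time exponential in $d$. Some such requirement is unavoidable, since a one-state MDP is already a global minimization problem. Finally, Assumption~\ref{as:actor} is statewise. One can enforce $\tau_k=0$ by keeping the old action whenever it is better, but this requires storing earlier networks.

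\section{Conclusion}
The last iterate of AA-PDA converges globally without convexity, on arbitrary state spaces, at rates that adapt to the growth of the optimal advantage. For $\gamma\ge3/4$, its worst-case limiting gap is of order $H\epsilon_\infty+H^2(\varsigma+\tau_\infty)$.

\appendix
\section{Further Discussion on Assumptions}\label{app:bias}
In~\cite{GJLT}, the bias is controlled only at $\hat\pi_t(s)$ and $\pi^*(s)$. To see that this is too little without convexity, take one state, $\A=[-1,1]$, $c(a)=a^2$, $D(a',a)=(a-a')^2/2$ and $\lambda_t=\lambda(t+1)^{3/2}$. Let
\[
\delta_t(a)=-(2+\lambda)\,a\,(a-\hat\pi_t).
\]
The critics are uniformly Lipschitz and weakly convex, and they are exact at $\hat\pi_t$ and at $\pi^*=0$. However, $\tilde\Psi_{k-1}$ is a quadratic with leading coefficient $-(1+\lambda)B_k+\lambda k^{3/2}/2<0$. An exact actor thus plays $\pm1$, and $e_k=H$ for all $k\ge1$.

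\section{Proof of Theorems}
\subsection{Lemmas}
Fix $K\ge1$ and $p\ge p_K$, and note that $p>2$. For a random function $X$ of the state, define
\[
\nrm{X}=\sup_s\big(\E|X(s)|^p\big)^{1/p}.
\]
The supremum is outside the expectation. By~\eqref{eq:pdl} and Lipschitz continuity,
\begin{equation}\label{eq:apriori}
0\le e_t=-\Res^{\pi^*}\psi^{\hat\pi_t}(\cdot,\pi^*(\cdot))\le HLR .
\end{equation}

Let $\mathcal N$ be a maximal $(R/K)$-separated subset of $\A$. Comparing volumes gives $N:=|\mathcal N|\le(1+2K)^d\le(3K)^d$, and hence
\begin{equation}\label{eq:net}
N^{1/p}\le\mathrm e^{1/(2H)} .
\end{equation}
Let $\pi'_k(s)$ be the point of $\mathcal N$ nearest to $\hat\pi_k(s)$, with ties broken in a fixed order. Then $\|\pi_k'(s)-\hat\pi_k(s)\|\le R/K$. This rounded policy appears only in the analysis.

A policy computed from noisy critics may steer toward the states where the noise happens to be large. The first lemma limits this effect.

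\begin{lemma}\label{lem:norm}
Let $X\ge0$ be a random function of the state, and let $\pi$ be a random $\mathcal N$-valued policy, which may depend on $X$. Then $\nrm{P^{\pi^*}X}\le\nrm X$ and $\nrm{\Res^\pi X}\le2H\nrm X$.
\end{lemma}
\begin{proof}
The first bound follows from Jensen's inequality and Tonelli's theorem, because $\pi^*$ is not random. For the second, Jensen's inequality gives
\[
(P^\pi X)(s)^p\le\sum_{a\in\mathcal N}\int X(s')^p\,\mathbb P(ds'\mid s,a).
\]
Taking expectations yields $\nrm{P^\pi X}\le N^{1/p}\nrm X$. This holds for every $X\ge0$, so it can be iterated. With $u=1/H$, \eqref{eq:net} gives
\[
\gamma N^{1/p}\le(1-u)\mathrm e^{u/2}\le\frac{1-u}{1-u/2}\le1-\frac u2 .
\]
Summing the geometric series proves the claim.
\end{proof}

Next we center the perturbations at $\pi^*$. Define
\begin{align*}
\zeta_t(s,a)&=\delta_t(s,a)-\delta_t(s,\pi^*(s)),\\
g_t(s,a)&=\beta_t\zeta_t(s,a)+(\lambda_t-\lambda_{t-1})\big[D(\pi_0(s),a)-D(\pi_0(s),\pi^*(s))\big],\\
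F_k(s,a)&=\sum_{t<k}\big[\beta_t\psi^{\hat\pi_t}(s,a)+g_t(s,a)\big],\\
G_k(s)&=F_k(s,\pi^*(s))-\min_aF_k(s,a)\ge0 .
\end{align*}
For $k\ge1$, the difference $F_k-\tilde\Psi_{k-1}$ does not depend on $a$. Hence \eqref{eq:gap} and \eqref{eq:ascent} hold with $F_k$ in place of $\tilde\Psi_{k-1}$. Since $F_0=0$, we have $G_0=0$, and \eqref{eq:gap} extends to $k=0$ with $\epsilon_0=0$.

We abbreviate the function $s\mapsto f(s,\pi(s))$ by $f(\pi)$. For a window $0\le j<k\le K$, sums over $t$ run from $j$ to $k-1$, and we set
\begin{align*}
W_{j,k}&=\sum_t\beta_t, &
\chi_{j,k}&=\Big[\sum_tg_t(\hat\pi_t)\Big]_++\Big[-\sum_tg_t(\hat\pi_k)\Big]_+,\\
\nu_{j,k}&=\chi_{j,k}+\epsilon_j+\sum_t\tau_{t+1}+\frac{2LR}KW_{j,k}, &
E_{j,k}&=\epsilon_k+\Res^{\pi_k'}\nu_{j,k}.
\end{align*}

\begin{lemma}[Window inequality]\label{lem:window}
For $0\le j<k\le K$, at every state,
\begin{equation}\label{eq:window}
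W_{j,k}\,e_k+G_k\le G_j+\gamma P^{\pi^*}\sum_{t=j}^{k-1}\beta_te_t+E_{j,k}.
\end{equation}
\end{lemma}
\begin{proof}
Drop the subscripts $j,k$, and put $U=W^{-1}\sum_t\beta_tV^{\hat\pi_t}$ and $\bar\psi=W^{-1}\sum_t\beta_t\psi^{\hat\pi_t}$. For every policy $\pi$,
\begin{equation}\label{eq:barpsi}
\bar\psi(\pi)=c(\pi)+\gamma P^\pi U-U,\qquad F_k(\pi)-F_j(\pi)=W\bar\psi(\pi)+\sum_tg_t(\pi).
\end{equation}
We bound $F_k(\hat\pi_k)-F_j(\hat\pi_k)$ in two ways. Since $\psi^{\hat\pi_t}(\hat\pi_t)=0$, \eqref{eq:ascent} gives
\[
F_{t+1}(\hat\pi_{t+1})\le F_t(\hat\pi_t)+g_t(\hat\pi_t)+\tau_{t+1}.
\]
Sum over the window and use $F_j(\hat\pi_j)\le F_j(\hat\pi_k)+\epsilon_j$ to obtain
\[
F_k(\hat\pi_k)-F_j(\hat\pi_k)\le\sum_tg_t(\hat\pi_t)+\sum_t\tau_{t+1}+\epsilon_j .
\]
On the other hand, \eqref{eq:gap} and $g_t(\pi^*)=0$ give
\[
F_k(\hat\pi_k)-F_j(\hat\pi_k)\le\min_aF_k-\min_aF_j+\epsilon_k=W\bar\psi(\pi^*)+G_j-G_k+\epsilon_k .
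\]
Lipschitz continuity gives $\bar\psi(\pi_k')\le\bar\psi(\hat\pi_k)+LR/K$. With $\nu'=\nu-WLR/K$, the last two displays and \eqref{eq:barpsi} therefore imply
\begin{align}
W\bar\psi(\pi_k')&\le\nu',\label{eq:w1}\\
W\bar\psi(\pi_k')&\le W\bar\psi(\pi^*)+G_j-G_k+\epsilon_k+\nu'.\label{eq:w2}
\end{align}
By~\eqref{eq:pdl},
\[
V^{\pi_k'}-U=\bar\psi(\pi_k')+(\Res^{\pi_k'}-I)\bar\psi(\pi_k').
\]
The operator $\Res^{\pi_k'}-I$ is monotone. Apply \eqref{eq:w2} to the first term and \eqref{eq:w1} to the second:
\[
W(V^{\pi_k'}-U)\le W\bar\psi(\pi^*)+G_j-G_k+E-WHLR/K .
\]
Again by~\eqref{eq:pdl}, $V^{\hat\pi_k}-V^{\pi_k'}=-\Res^{\pi_k'}\psi^{\hat\pi_k}(\pi_k')\le HLR/K$. Add $W$ times this inequality, and use $U+\bar\psi(\pi^*)-V^{\pi^*}=\gamma P^{\pi^*}(U-V^{\pi^*})$, to get~\eqref{eq:window}.
\end{proof}

Let $r(s,a)=\|a-\pi^*(s)\|$ and $r_t=r(\hat\pi_t)$.

\begin{lemma}[Localized noise]\label{lem:noise}
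For $0\le j<k\le K$ and $\alpha>0$,
\[
\nrm{\chi_{j,k}}\le W_{j,k}\Big(4\varsigma+\frac{2LR}K\Big)+\alpha\sum_{t=j}^{k-1}\beta_t\big(\nrm{r_t^2}+\nrm{r_k^2}\big)+\frac{3kL^2p}\alpha .
\]
\end{lemma}
\begin{proof}
Fix $s$, omit it from the notation, and write $W=W_{j,k}$. Let $a_t$ be $\F_{t-1}$-measurable actions. The function $\zeta_t$ is $L$-Lipschitz and vanishes at $\pi^*$, so $|\zeta_t(a_t)|\le Lr(a_t)$. Also $|\E[\zeta_t(a_t)\mid\F_{t-1}]|\le2\varsigma$. This is immediate if $a_t$ takes finitely many values, and follows in general by uniform approximation. For either fixed sign, put
\[
Y=\sum_t\beta_t\Big[\pm\zeta_t(a_t)-2\varsigma-\frac\alpha2r(a_t)^2\Big],\qquad u=\frac\alpha{kL^2}.
\]
Hoeffding's lemma and $\beta_t\le k$ give
\[
\log\E\big[\mathrm e^{u\beta_t(\pm\zeta_t(a_t)-2\varsigma)}\mid\F_{t-1}\big]\le\tfrac12u^2\beta_t^2L^2r(a_t)^2\le\tfrac12u\alpha\beta_tr(a_t)^2 .
\]
Thus $\E\mathrm e^{uY}\le1$. Since $y_+^p\le(p/\mathrm e)^p\mathrm e^y$ for all real $y$, we get $\|Y_+\|_{L^p}\le p/(\mathrm eu)$.

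Let $Y^\circ$ be this variable for the plus sign and $a_t=\hat\pi_t$. Then
\[
\sum_t\beta_t\zeta_t(\hat\pi_t)\le2\varsigma W+\frac\alpha2\sum_t\beta_tr_t^2+Y^\circ_+ .
\]
For $b\in\mathcal N$, let $a^b$ minimize $r$ over $\{a\in\A:\|a-b\|\le R/K\}$. Let $Y^b$ be the variable for the minus sign and the nonrandom choice $a_t=a^b$. For $b=\pi_k'$ we have $\|a^b-\hat\pi_k\|\le2R/K$ and $r(a^b)\le r_k$. Therefore
\[
-\sum_t\beta_t\zeta_t(\hat\pi_k)\le W\Big(2\varsigma+\frac{2LR}K\Big)+\frac\alpha2Wr_k^2+\max_{b\in\mathcal N}Y^b_+ .
\]
By~\eqref{eq:net},
\[
\Big\|Y^\circ_++\max_bY^b_+\Big\|_{L^p}\le\frac{(1+N^{1/p})p}{\mathrm eu}\le\frac{(1+\sqrt{\mathrm e})p}{\mathrm eu}\le\frac{kL^2p}\alpha .
\]
Finally, by~\eqref{eq:schedule}, the regularizer's part of $g_t(a)$ has absolute value at most
\[
\tfrac32L\sqrt{\beta_t}\,r(a)\le\frac\alpha2\beta_tr(a)^2+\frac{9L^2}{8\alpha}.
\]
It adds at most $\frac\alpha2\sum_t\beta_t(r_t^2+r_k^2)+9kL^2/(4\alpha)$ to $\chi_{j,k}$. Add these bounds, use $p+9/4\le3p$, and take the supremum over $s$.
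\end{proof}

The left side of~\eqref{eq:window} contains one iterate, while the right side contains a whole window. We average over the position of the window, so that both sides give nearly the same weight to each iterate.

\begin{lemma}[Averaging over windows]\label{lem:average}
Suppose that $\nrm{E_{j,k}}\le(k-j)A_1+kA_2$ for all $0\le j<k\le K$, where $A_1,A_2\ge0$. Then
\[
(n+1)\nrm{e_n}\le144H^4LR+6HA_1+26H^2A_2,\qquad 0\le n\le K .
\]
\end{lemma}
\begin{proof}
The case $n=0$ follows from~\eqref{eq:apriori}. Let $n\ge1$ and $S=\sum_{t<n}\beta_te_t$. Set
\[
\eta=\frac1{6H},\qquad\theta=1-\eta,\qquad h=\log(1/\theta)\in[\eta,\eta/\theta].
\]
For $x\in[1,n)$, apply \eqref{eq:window} with $k=\lfloor x\rfloor$ and $j=\lfloor\theta x\rfloor$. When $j=k$, it holds trivially with $W_{k,k}=E_{k,k}=0$. Integrate against $dx/(hx)$, and consider the terms in turn.

\emph{The potentials.} Since $G_0=0$ and $G_k\ge0$,
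\[
\int_1^nG_{\lfloor\theta x\rfloor}\frac{dx}x=\int_\theta^{\theta n}G_{\lfloor y\rfloor}\frac{dy}y\le\int_1^nG_{\lfloor y\rfloor}\frac{dy}y .
\]
So both $G$ terms may be dropped.

\emph{The right side.} An index $t$ satisfies $j\le t<k$ exactly when $t+1\le x<(t+1)/\theta$. This interval has mass one under $dx/(hx)$. Hence $\sum_{t=j}^{k-1}\beta_te_t$ integrates to at most $S$, and $k-j$ integrates to at most $n$. Also, $k\le x$ integrates to at most $n/h\le6Hn$. The integral $\bar E$ of $E_{j,k}$ thus satisfies $\nrm{\bar E}\le n(A_1+6HA_2)$.

\emph{The left side.} Suppose $k+1\ge\eta^{-2}=36H^2$ and $x\in[k,k+1)$. Each weight in the window is at least $j+1\ge\theta x$, and
\[
k-j\ge k-\theta(k+1)=\eta(k+1)-1\ge\theta\eta\beta_k .
\]
So the coefficient of $e_k$ is
\[
\int_k^{k+1}W_{j,k}\frac{dx}{hx}\ge\frac{\theta^2\eta}h\beta_k\ge\theta^3\beta_k\ge(1-3\eta)\beta_k=\frac{1+\gamma}2\beta_k .
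\]
Every remaining index $k<n$ has $\beta_ke_k\le36H^3LR$, by~\eqref{eq:apriori}.

Together these estimates give
\[
\frac{1+\gamma}2S\le36nH^3LR+\gamma P^{\pi^*}S+\bar E .
\]
The norm $\nrm S$ is finite, so Lemma~\ref{lem:norm} yields $\nrm S\le2Hn(36H^3LR+A_1+6HA_2)$. Finally, \eqref{eq:window} with $(j,k)=(0,n)$ gives $B_n\nrm{e_n}\le\nrm S+n(A_1+A_2)$. Multiply by $2/n$ to finish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu>0$ and write $\Gamma=\Gamma(\mu)$. Let $m=\max_{0\le t\le K}(t+1)\nrm{e_t}$, which is finite by~\eqref{eq:apriori}. Since $V^{\hat\pi_t}=Q^{\hat\pi_t}(\hat\pi_t)\ge Q^{\pi^*}(\hat\pi_t)$,
\[
\frac\mu2r_t^2\le\psi^{\pi^*}(\hat\pi_t)+\Gamma\le e_t+\Gamma .
\]
Take $\alpha=\mu/(96H^2)$. For $t<k\le K$ we have $\beta_t\le k\le K$, and so
\[
\alpha\beta_t\big(\nrm{r_t^2}+\nrm{r_k^2}\big)\le\frac{m+K\Gamma}{24H^2}.
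\]
Moreover $W_{j,k}\le(k-j)K$, $\tau_{t+1}\le K\bar\tau_K$ and $\max\{\epsilon_j,\epsilon_k\}\le kK\bar\epsilon_K$. By Lemmas~\ref{lem:norm} and~\ref{lem:noise}, the hypothesis of Lemma~\ref{lem:average} holds with
\[
A_1=2H(4K\varsigma+4LR+K\bar\tau_K)+\frac{m+K\Gamma}{12H},\qquad
A_2=\frac{576H^3L^2p}\mu+3HK\bar\epsilon_K .
\]
That lemma gives
\[
m\le\frac{m+K\Gamma}2+\frac{14976H^5L^2p}\mu+192H^4LR+12H^2K(4\varsigma+\bar\tau_K)+78H^3K\bar\epsilon_K .
\]
Solve for $m$, use $\nrm{e_K}\le m/K$, and take the infimum over $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Take $p=p_K$ and $Z=H^5L^2p_K/K$. The choice $\mu=\sqrt Z/R$ gives $\Gamma(\mu)+Z/\mu\le\frac32R\sqrt Z$, which proves~\eqref{eq:slow}.

Under~\eqref{eq:growth}, let $\varrho=(Z/\mu_0^2)^{1/(2\kappa-2)}$ and $\mu=2\mu_0\varrho^{\kappa-2}$. The quantity $\mu y^2/2-\mu_0y^\kappa$ is nonpositive for $y\ge\varrho$, and is at most $\mu_0\varrho^\kappa$ for $0\le y\le\varrho$. Hence $\Gamma(\mu)\le\mu_0\varrho^\kappa$. Since $Z/\mu=\mu_0\varrho^\kappa/2$, this proves~\eqref{eq:fast}.
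\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
\begin{proof}
Apply Lemma~\ref{lem:noise} with $(j,k)=(0,K)$, $p=p_K$ and $\alpha=(L/R)\sqrt{3p/K}$. Using $r_t\le R$,
\[
\frac{\nrm{\nu_{0,K}}}{B_K}\le4\varsigma+\frac1{B_K}\sum_{k=1}^K\tau_k+\frac{4LR}K+2\alpha R^2+\frac{6L^2p}{\alpha K}.
\]
Since $p>2$, the last three terms sum to at most $(2\sqrt2+4\sqrt3)LR\sqrt{p/K}\le10LR\sqrt{p/K}$. Take expectations in~\eqref{eq:window}, use $G_0=0\le G_K$, and apply Lemma~\ref{lem:norm}. This proves~\eqref{eq:convert}.

Let $x$ be the left side of~\eqref{eq:floor}. It is finite by~\eqref{eq:apriori}. The weighted averages of a sequence have a limit superior no larger than that of the sequence, and $p_K/K\to0$. So \eqref{eq:convert} gives $x\le\gamma x+\epsilon_\infty+2H(4\varsigma+\tau_\infty)$, which is~\eqref{eq:floor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
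\begin{proof}
We use the standard reduction to hypothesis testing. Let $\Delta=\sqrt{d/(8K)}$ and $\varrho=\Delta^{1/(\kappa-1)}\le1$, with $\varrho=1$ if $\kappa=\infty$. For $v\in\{\pm1\}^d$, define
\[
\phi_v(a)=(\varrho-\|a-\varrho v\|_\infty)_+,\qquad c_v(a)=(\|a\|_\infty-2\varrho)_+-\Delta\phi_v(a).
\]
The function $\phi_v$ is $1$-Lipschitz and vanishes outside the open orthant containing $v$. Instance $v$ has one state and cost $c_v$. Thus $\psi^\pi(a)=c_v(a)-c_v(\pi)$ and $\pi^*=\varrho v$. With $y=\|a-\varrho v\|_\infty\le2$,
\[
\psi^{\pi^*}(a)=(\|a\|_\infty-2\varrho)_++\Delta\min\{\varrho,y\}.
\]
Let $\kappa<\infty$. If $y\le4\varrho$, the second term is at least $\varrho^{\kappa-1}y/4\ge(y/4)^\kappa$. Otherwise the first term is at least $y-3\varrho\ge y/4\ge(y/4)^\kappa$. This verifies~\eqref{eq:growth}.

Draw independent signs $z_{t,w}$ for $t<K$ and $w\in\{\pm1\}^d$, with means $\Delta\one\{w=v\}$. If the $t$th queried policy is $\pi$, return the critic $\tilde c_t(\cdot)-\tilde c_t(\pi)$, where
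\[
\tilde c_t(a)=(\|a\|_\infty-2\varrho)_+-\sum_wz_{t,w}\phi_w(a).
\]
This critic is unbiased. It is $2$-Lipschitz on each closed orthant, and hence on $\A$.

Let $v$ be uniform. The mutual information between $v$ and the signs is at most the average Kullback--Leibler divergence of their law given $v$ from the law of fair signs. This divergence is at most $K\Delta^2=d/8$. By Fano's inequality, the output lies in the open orthant of $v$ with probability at most
\[
\frac{d/8+\log2}{d\log2}<\frac12 .
\]
Outside that orthant, the gap is at least $H\Delta\varrho=H(d/(8K))^{\kappa/(2\kappa-2)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\begin{proof}
\textbf{Reduction to finite actions.} Take a finite MDP, policies $\sigma_0,\sigma_1,\dots$ and numbers $|\delta_t(s,i)|\le\varsigma$. Put
\[
\Phi_k(s,i)=\sum_{t<k}\beta_t\big[Q^{\sigma_t}(s,i)+\delta_t(s,i)\big].
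\]
We claim that it suffices to bound the optimality gap and the ascent of $\sigma_k$ with respect to $\Phi_k$.

Duplicate actions so that all states have equally many, and identify them with the vertices of a simplex. Extend the transitions, the costs and $\delta_t$ linearly, and add $\lambda(1-\|a\|_2^2)$ to the cost. Vertex policies keep their values, so their gaps do not decrease. Let $\pi_0$ be the barycenter, let $\hat\pi_k=\sigma_k$ for $k\ge1$, and let $\tilde\psi_t=\psi^{\hat\pi_t}+\delta_t$. Assumption~\ref{as:critic} holds.

The objective $\tilde\Psi_{k-1}(s,\cdot)$ is an affine function minus $\lambda(B_k-k^{3/2}/2)\|a\|_2^2$. It is concave, so it is minimized at a vertex. The prox term is equal at all vertices. Hence on vertices the objective agrees with $\Phi_k$, apart from a term free of the action and the replacement of $Q^{\sigma_0}$ by $Q^{\pi_0}$. The bounds $\epsilon_k$ and $\tau_k$ therefore change by a constant independent of $k$. This affects neither $\epsilon_\infty$ nor $\tau_\infty$, and proves the claim.

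\textbf{Part (a).} Take one state with two actions of costs $0$ and $b$, exact critics, and always play the second action. The optimality gap in $\Phi_k$ is $bB_k$, the ascent is zero, and the value gap is $Hb$.

\textbf{A ladder.} Let $n=\lceil H\rceil\ge4$ and $\Delta>0$. Define $v_0=0$, $u_i=\gamma^2v_{i-1}$ and $v_i=\gamma(u_i+\Delta)$. The states are $y_0,\dots,y_n$ and $x_{i,j}$, for $1\le i\le n$ and $j\in\mathbb Z_n$.
\begin{itemize}
\item The state $y_0$ is absorbing and has no cost.
\item At $y_i$ with $i\ge1$, action $j\in\mathbb Z_n$ has no cost and leads to $x_{i,j}$.
\item At $x_{i,j}$, action \textsf{stay} costs $(u_i+\Delta)/H$ and keeps the state. Action \textsf{go} has no cost. It leads to $y_{i-1}$ with probability $\gamma$, and to $y_0$ otherwise.
\end{itemize}
The policy $\sigma_t$ plays $t\bmod n$ at each $y_i$, and plays \textsf{stay} at $x_{i,j}$ exactly when $j\equiv t\pmod n$. Induction on $i$ gives $V^{\sigma_t}(y_i)=v_i$ and $V^{\sigma_t}(x_{i,j})=u_i+\Delta\one\{j\equiv t\}$. Consequently
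\begin{equation}\label{eq:ladder}
\begin{gathered}
Q^{\sigma_t}(y_i,j)=\gamma u_i+\gamma\Delta\one\{j\equiv t\},\qquad Q^{\sigma_t}(x_{i,j},\mathsf{go})=u_i,\\
Q^{\sigma_t}(x_{i,j},\mathsf{stay})=u_i+\Delta/H+\gamma\Delta\one\{j\equiv t\}.
\end{gathered}
\end{equation}
Always playing \textsf{go} has value zero. Since $\gamma\ge3/4$ and $\gamma^{3n}\le\mathrm e^{-3}$, every $\sigma_t$ has a gap at $y_n$ of at least
\begin{equation}\label{eq:vn}
v_n=\frac{\gamma(1-\gamma^{3n})}{1+\gamma+\gamma^2}H\Delta\ge\frac{H\Delta}4 .
\end{equation}

Let $w_k(j)=\sum_{t<k,\ t\equiv j}\beta_t$. For $1\le i\le n$ we have $w_k(k-i)=\sum_{l\ge0}(k+1-i-ln)_+$. This formula gives the following facts, for any period $n$.
\begin{enumerate}
\item[(i)] $w_k(j)$ is smallest at $j\equiv k$ and largest at $j\equiv k-1$. These two values differ by at most $k$, and the mean over $j$ is $B_k/n$.
\item[(ii)] The minimum $w_k^*$ satisfies $w_0^*=0$ and $w_{t+1}^*-w_t^*=\lfloor(t+1)/n\rfloor$.
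\end{enumerate}
We keep the critics exact at the states $y_i$. By \eqref{eq:ladder} and (i), $\sigma_k$ minimizes $\Phi_k$ there.

\textbf{Part (b).} Let $\Delta=Hb/2$. Give each \textsf{stay} action the bias
\[
\delta_t=-\frac\Delta H-\gamma\Delta\,\frac{\lfloor(t+1)/n\rfloor}{t+1},
\]
and give the other actions no bias. Then $|\delta_t|\le2\Delta/H=b$. By \eqref{eq:ladder} and (ii),
\[
\Phi_k(x_{i,j},\mathsf{stay})-\Phi_k(x_{i,j},\mathsf{go})=\gamma\Delta\big(w_k(j)-w_k^*\big).
\]
This is nonnegative, and it is zero when $j\equiv k$. So $\sigma_k$ minimizes $\Phi_k$ at every state, and \eqref{eq:vn} proves (b).

\textbf{Part (c).} Now all critics are exact. We replace the bias by a cost on \textsf{go} that is positive on average but vanishes whenever the action is played. Let $\Delta=Hb/48$, and define $\omega$ by
\begin{equation}\label{eq:omega}
2\gamma\omega/H=\Delta/H+\gamma\Delta/n .
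\end{equation}
Then $\omega\le\Delta/\gamma\le4\Delta/3$.

Add six states $z_l^\pm$, $l\in\mathbb Z_3$, with costs $\pm2\omega/H$ and actions $a\in\mathbb Z_3$. At $z_l^\pm$, action $a=l$ keeps the state. Action $a\ne l$ leads to $z_a^\mp$ with probability $q=3/(\gamma H)\le1$, and otherwise keeps the state. Let $\sigma_t$ play $t\bmod3$ at these states. Then
\[
V^{\sigma_t}(z_l^\pm)=\pm\omega\big(3\cdot\one\{l\equiv t \bmod 3\}-1\big).
\]
This is clear for $l\equiv t$. For the other $l$, the Bellman equation reads $-\omega=2\omega/H-\gamma(1+q)\omega$, which holds by the choice of $q$. Fact (i) with period $3$ gives
\begin{equation}\label{eq:osc}
\Big|\sum_{t<k}\beta_tV^{\sigma_t}(z_l^\pm)\Big|\le3\omega k .
\end{equation}
Therefore $|\Phi_k(z_l^\pm,a)-\Phi_k(z_l^\pm,l)|\le6\gamma q\omega k=18\omega k/H$. The optimality gap and the ascent at these states are thus at most $36\omega k/H\le bk$.

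At $x_{i,j}$, replace \textsf{go} by three actions $\mathsf{go}_l$, $l\in\mathbb Z_3$. Each costs $2\gamma\omega/H$, and leads to $y_{i-1}$ with probability $\gamma$ and to $z_l^-$ otherwise. Where $\sigma_t$ played \textsf{go}, it now plays $\mathsf{go}_l$ with $l\equiv t\pmod3$. By induction on $i$, the ladder values are unchanged, because
\[
Q^{\sigma_t}(x_{i,j},\mathsf{go}_l)=u_i+\frac\gamma H\big(2\omega+V^{\sigma_t}(z_l^-)\big)
\]
equals $u_i$ for the action played. By \eqref{eq:ladder}, \eqref{eq:omega} and \eqref{eq:osc}, with $T=B_k(u_i+2\gamma\omega/H)$,
\[
|\Phi_k(x_{i,j},\mathsf{go}_l)-T|\le\frac{3\omega k}H,\qquad
\Phi_k(x_{i,j},\mathsf{stay})-T=\gamma\Delta\Big(w_k(j)-\frac{B_k}n\Big).
\]
By (i), the last expression is $O(k)$. It is nonpositive when the actor switches to \textsf{stay}, at $k\equiv j$. It is nonnegative when the actor leaves \textsf{stay}, at $k\equiv j+1$. So at $x_{i,j}$ the optimality gap is $O(k)$ and the ascent is at most $6\omega k/H\le bk$.

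Finally, playing action $0$ at the six new states and $\mathsf{go}_0$ at every $x_{i,j}$ has value zero at $y_n$. Hence \eqref{eq:vn} still bounds the gap from below, which proves (c).
\end{proof}

\end{document}
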